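# The Price of Unknown Computation Dynamics in Parallel Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the universal computation model of Tyurin (2025), worker speeds vary arbitrarily, yet the optimal methods need no forecast of them. That theory covers workers that all hold the same data, or that each hold their own. We ask what a forecast is worth when the data *overlap*: there are $m$ shards, and every worker stores at most $w$ of them. We first find the optimal time complexity with a perfect forecast, for every data placement and all computation dynamics. We then determine the worst-case price of having no forecast. It is $\Theta(\sqrt m)$ at every noise level, and it drops to $\Theta(\log\log w)$ when the accuracy is high relative to the size of the system. The latter price already appears when one backup worker joins the heterogeneous setup. The lower bounds apply to all randomized methods, and simple variants of minibatch SGD match them.

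## 1 Introduction

Large models are trained on many devices whose speeds fluctuate and which sometimes disappear. A common defense is to store each piece of data on several devices (Tandon et al., 2017). This creates a decision: a device with several pieces must choose one to work on, and the best choice depends on which other devices are about to slow down. We study how much time is lost by not knowing this.

### 1.1 Problem setup

We consider
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1m\sum_{j=1}^m f_j(x),$$
where the differentiable function $f_j$ is the loss on *shard* $j$ and the dimension is arbitrary. The goal is a random point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$.

**Assumption 1.1.** The function $f$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 1.2.** Shard $j$ has stochastic gradients with $\mathbb E_\xi\nabla f_j(x;\xi)=\nabla f_j(x)$ and $\mathbb E_\xi\|\nabla f_j(x;\xi)-\nabla f_j(x)\|^2\le\sigma^2$ for all $x$. Every computation uses a fresh sample from a fixed distribution.

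An *instance* is a collection of functions and stochastic gradients satisfying both assumptions. There are $n$ workers. Worker $i$ stores a nonempty set $S_i\subseteq[m]$ and can compute stochastic gradients of $f_j$ only for $j\in S_i$. The sets $S_i$ cover $[m]$ and form the *placement*. We write
$$w:=\max_i|S_i|,\qquad K:=\frac{L\Delta}{\varepsilon},\qquad \nu:=\frac{\sigma^2}{m^2\varepsilon},$$
and assume throughout that $K$ exceeds a universal constant.

### 1.2 Related Work

**Time complexities.** Tyurin & Richtárik (2023) proved that Rennala SGD and Malenia SGD are optimal for constant speeds, in the homogeneous and heterogeneous setups respectively. Tyurin (2025) extended this to arbitrary dynamics and observed that neither method needs to know them. Later work in this model treats fully asynchronous updates (Maranjyan & Richtárik, 2025), heavy tails (Wu & Luo, 2026) and synchronous methods (Begunov & Tyurin, 2026). Tyurin (2026) studies similarity assumptions that lie between the two setups. In all these works a worker samples from one distribution, so $w=1$ and there is no shard to choose.

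**Lower bounds.** The heterogeneous lower bounds of Tyurin (2025) concern deterministic zero-respecting methods. Their local functions are built from the future speeds, and their noise depends on the wall-clock time. To isolate the value of a forecast, we need an instance that reveals nothing about the speeds. We build it from the gated chain and soft projection of Carmon et al. (2020), noise on the last active link (Arjevani et al., 2023), and zero-sum masks like those of secure aggregation (Bonawitz et al., 2017).

**Online allocation.** Collecting a low-variance batch resembles maximizing harmonic-mean welfare online (Barman et al., 2022; Huang et al., 2025); see also the analysis of water-filling by Banerjee et al. (2026). These works compare online and offline *values* over the same horizon, and for the harmonic mean the ratio is polynomial. We compare the *horizons* needed to reach the same value, with computations that can be aborted or can stall.

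We borrow four ideas from this area:

- nested random sets as hard inputs (Karp et al., 1990);
- greedy balancing (Kalyanasundaram & Pruhs, 2000a) with a uniform reserve (Banerjee et al., 2022);
- speed augmentation (Kalyanasundaram & Pruhs, 2000b);
- the hidden-item distribution and random-choice protocols of Dobzinski et al. (2014), who found a square-root gap for one-shot matching.

## 2 Contributions

Let $\Pi_s$ be the price of having no forecast when the method receives $s$ times faster workers as compensation (Definition 4.2). For $w=1$ it is $O(1)$.

♠ We construct one distribution of instances that is hard for all placements and all dynamics. On it, every randomized method must collect $\Omega(K)$ batches one after another. This gives the optimal time complexity with a forecast (Section 5).

♣ At high accuracy, $\varepsilon\le\sigma^2/(nm^2)$, the worst-case price is $\Pi_1=\Theta(\log\log w)$. More generally, it is $\Pi_s=\Theta\big(\log(2+\frac{\log w}{\log 2s})\big)$ for $s\le\sqrt w/6$. Thus only polynomially faster workers can replace a forecast (Section 6).

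♦ For every $\sigma$ and $\varepsilon$, the worst price over placements of $m$ shards is $\Pi_1=\Theta(\sqrt m)$ (Section 7).

♥ For $16\log_2^2(2m)\le s\le\sqrt m$, the worst price over placements and noise levels is $\Pi_s=\Theta(\log m/\log s)$ (Section 7.2).

## 3 Universal Computation Model

We use the model of Tyurin (2025).

**Assumption 3.1.** Worker $i$ has a locally integrable power $v_i\ge0$. Let $V_i(t):=\int_0^tv_i$. A computation that it starts at time $a$ finishes at the first $t$ with $V_i(t)-V_i(a)=1$, unless it is aborted.

Suppose we average $B_j$ stochastic gradients within each shard and then average over the shards. The result has variance at most $\varepsilon\nu\sum_j1/B_j$, which motivates the next definition.

**Definition 3.2.** An integer vector $B=(B_1,\dots,B_m)$ is a *batch* if all $B_j\ge1$ and $\nu\sum_j1/B_j\le1$. An interval $[a,t]$ *admits a batch* if there are integers $b_{ij}\ge0$, zero for $j\notin S_i$, such that
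$$\sum_jb_{ij}\le V_i(t)-V_i(a)\ \text{ for all } i,\qquad\text{and}\qquad b_j:=\sum_ib_{ij}\ \text{ form a batch.}$$
With $\min\emptyset=\infty$, let
$$t_0:=0,\qquad t_k:=\min\{t\ge t_{k-1}:[t_{k-1},t]\text{ admits a batch}\}.\tag{1}$$
We call $(t_{k-1},t_k]$ the $k$-th *window*, and we fix an *allocation* $(b_{ij})$ for it.

The minimum exists because the functions $\lfloor V_i(t)-V_i(a)\rfloor$ are right-continuous step functions of $t$.

**Example 3.3 (Homogeneous setup).** For $m=1$, the condition in (1) is $\sum_i\lfloor V_i(t)-V_i(t_{k-1})\rfloor\ge\max\{1,\sigma^2/\varepsilon\}$. This is the sequence of Rennala SGD.

**Example 3.4 (Heterogeneous setup).** For $m=n$ and $S_i=\{i\}$, the harmonic mean of the numbers $\lfloor V_i(t)-V_i(t_{k-1})\rfloor$ must reach $\max\{1,\sigma^2/(n\varepsilon)\}$. Up to a constant in the threshold, this is the sequence of Malenia SGD.

**Example 3.5 (One backup worker).** Let $n=m+1$, with $S_j=\{j\}$ for $j\le m$ and $S_{m+1}=[w]$.

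## 4 Preliminaries

A method knows the placement and $L,\Delta,\sigma,\varepsilon$, and it has a random seed. It follows this protocol, taking finitely many actions in bounded time.

> **Protocol 1.** At each time $t\ge0$:
> 1. The stochastic gradients that finish at $t$ are delivered.
> 2. The method may abort computations. On any idle worker $i$, it may start a computation with any shard in $S_i$ and any point.
> 3. The method reports a point $\hat x(t)$.

**Definition 4.1.** A method is *online* if its actions and report at time $t$ are measurable functions of the seed, the gradients delivered so far, and the restrictions of all $V_i$ to $[0,t]$. It is *clairvoyant* if they may depend on the entire functions $V_i$.

There is no span or zero-respecting restriction. A method *solves the problem by time $t$* if $\mathbb E\|\nabla f(\hat x(t'))\|^2\le\varepsilon$ for every instance and every finite $t'\ge t$.

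**Definition 4.2.** For an integer $s\ge1$, the *price* $\Pi_s$ is the infimum of all $R>0$ with the following property. Some online method, for all powers $\{v_i\}$, solves the problem by time $t_{\lceil RK\rceil}$ when it is run with the powers $\{sv_i\}$. Here $t_k$ is computed from $\{v_i\}$.

The next section shows that clairvoyant methods need $\Theta(K)$ windows, so $\Pi_s$ is the ratio of the two complexities up to constants. In our online lower bounds every second admits a batch, so they also bound the ratio of wall-clock times.

**Definition 4.3.** For a run of a method, $\operatorname{depth}(t)$ is the largest $k$ for which there are times $0=a_0<\dots<a_k\le t$ with the following property. For each $l$, the computations that both start and finish in $[a_{l-1},a_l]$, counted by shard, form a batch.

## 5 Clairvoyant Setup

**Theorem (Informal).** *Whatever points it queries, a method must collect $\Omega(K)$ batches in sequence.*

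**Theorem 5.1.** There is a universal $c>0$ such that, for all $L,\Delta,\varepsilon>0$, $\sigma\ge0$ and $m,n,N\in\mathbb N$, some distribution over instances has the following property. For every placement, all powers, every $t$ with $\sum_iV_i(t)\le N$, and every clairvoyant method,
$$\mathbb P\Big(\|\nabla f(\hat x(t))\|^2<4\varepsilon\ \text{ and }\ \operatorname{depth}(t)<\lfloor cK\rfloor\Big)\le\frac18.$$

The bound $N$ affects only the dimension of the instances.

**Corollary 5.2.** For every placement, all powers, every clairvoyant method and every $t<t_{\lfloor cK\rfloor}$, some instance has $\mathbb E\|\nabla f(\hat x(t))\|^2>\varepsilon$.

### 5.1 Optimal algorithm

All our upper bounds use one template. They differ only in the rule that assigns shards to workers, and no rule looks at gradient values.

> **Method 1.** Set $x^0=0$. For $k=0,1,\dots$:
> 1. Abort all computations and set $B=0$.
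> 2. Following the rule, compute stochastic gradients at $x^k$ until the delivered counts $B$ form a batch.
> 3. Let $g_j$ be the mean of the gradients delivered from shard $j$. Set $x^{k+1}=x^k-\frac1{2L}\cdot\frac1m\sum_jg_j$.
>
> When $J$ iterations have finished, report a uniformly random one of $x^0,\dots,x^{J-1}$, or $x^0$ if $J=0$.

Simultaneous deliveries are processed in the order of the workers, before any worker is restarted. An abort discards the deliveries not yet processed.

> **Rule A (clairvoyant).** In iteration $k$, execute the allocation of window $k+1$.

**Theorem 5.3.** Method 1 with Rule A solves the problem by time $t_{\lceil18K\rceil}$.

Hence the optimal clairvoyant time is $t_{\Theta(K)}$ for every placement and all powers. If $w=1$, keeping all workers busy achieves the same time without a forecast.

## 6 Online Setup: High Accuracy

**Theorem (Informal).** *With one backup worker that stores $w$ shards, every online method is $\Omega(\log\log w)$ times slower than Rule A on some dynamics.*

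**Theorem 6.1.** Consider Example 3.5 and integers $s,R\ge1$. Suppose that either

- (a) $(6s)^{3^R-1}\le w$, with $\sigma$ arbitrary, or
- (b) $(2sR)^R\le w$ and $\sigma^2\le m\varepsilon$.

For every online method there are an instance and powers $\{v_i\}$, with $t_k\le k$ for all $k$, such that the method run with the powers $\{sv_i\}$ has $\mathbb E\|\nabla f(\hat x(t))\|^2>\varepsilon$ at $t=R\lfloor cK/4\rfloor$.

For $w\ge36s^2$, case (a) applies with $R=\lfloor\log_3(1+\log w/\log 6s)\rfloor$ and gives
$$\Pi_s=\Omega\Big(\log\Big(2+\frac{\log w}{\log 2s}\Big)\Big).\tag{2}$$
At low noise, case (b) gives $\Pi_1=\Omega(\log w/\log\log w)$.

### 6.1 Optimal method

> **Rule B (online, deterministic).** Let $A_j$ count the computations *started* on shard $j$ in this iteration. Workers never pause, and each alternates between two kinds of choices. A *cyclic* choice takes the next shard in a fixed cyclic order of $S_i$. A *greedy* choice takes a shard of $S_i$ with the smallest $A_j$.

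**Theorem 6.2.** Let $\varepsilon\le\sigma^2/(nm^2)$. For every placement, Method 1 with Rule B and the powers $\{sv_i\}$ solves the problem by time $t_{R\lceil18K\rceil}$, where
$$R=48\Big(1+\Big\lceil\log_2\Big(1+\frac{\log w}{\log 2s}\Big)\Big\rceil\Big).$$

This matches (2). For a fixed system with $\sigma>0$, the condition holds for all small $\varepsilon$, and the bound on the price then depends on neither $n$ nor $m$.

## 7 Online Setup: Arbitrary Accuracy

When there are many workers, a second obstacle appears. A worker must commit to a shard before anyone knows which other workers will finish.

**Theorem 7.1.** For $m\ge64$ and every $\sigma\ge0$, there is a placement with the following property. For every online method there are an instance and powers, with $t_k\le k$ for all $k$, such that $\mathbb E\|\nabla f(\hat x(t))\|^2>\varepsilon$ at $t=\big\lfloor\sqrt m\lfloor cK\rfloor/24\big\rfloor$. In particular, $\Pi_1=\Omega(\sqrt m)$.

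### 7.1 Optimal method

The remaining rules keep a set $U$ of *open* shards, equal to $[m]$ at the start of each iteration. They use a nondecreasing *quota* $q$. After each delivery, as long as some $j\in U$ has $B_j\ge q(|U|)$, the first such $j$ is removed from $U$.

> **Rule C (online, randomized).** Use $q(u)=\max\{1,\lceil4\nu m^{1/4}u^{3/4}\rceil\}$ and work in epochs. At the start of an epoch, abort all computations and set $W=U$. During the epoch, worker $i$ computes without pause on independent uniform shards from $S_i\cap W$, or idles if this set is empty. The epoch ends as soon as $|W\setminus U|\ge\sqrt{|W|}$.

**Theorem 7.2.** For every placement and every $\sigma$, Method 1 with Rule C solves the problem by time $t_{R\lceil18K\rceil}$, where $R=\lceil2100\sqrt m\rceil$.

### 7.2 Faster workers

> **Rule D (online, randomized).** Let $\Lambda=\log_2(2m)$ and $q(u)=\max\{1,\lceil\nu\Lambda u\rceil\}$. Whenever worker $i$ is idle and $S_i\cap U\ne\emptyset$, it starts a uniform shard from $S_i\cap U$.

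**Theorem 7.3.** Let $s\ge16\Lambda^2$. For every placement and every $\sigma$, Method 1 with Rule D and the powers $\{sv_i\}$ solves the problem by time $t_{R\lceil18K\rceil}$, where $R=\lceil4\log(2m)/\log s\rceil$.

For $s\le\sqrt m$ this is tight. Indeed, $R=\lfloor\log m/(2\log s)\rfloor$ satisfies $(2sR)^R\le s^{2R}\le m$, so Theorem 6.1(b) applies with $w=m$.

## 8 Conclusion

Optimal methods can ignore the computation dynamics when each worker has one shard, but in general they cannot once the data overlap. We determined the worst-case loss up to constants: $\sqrt m$ at arbitrary accuracy and $\log\log w$ at high accuracy.

As in Tyurin (2025), only the average $f$ is required to be $L$-smooth, and our hard instances use this freedom. Theorem 7.1 needs a number of workers that is superpolynomial in $m$, whereas Theorem 6.1 needs $m+1$. We do not determine the price of each individual placement, or the worst price at arbitrary accuracy for $1<s<16\log_2^2(2m)$.

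## A Proof Techniques

**Clairvoyant setup.** The hard function is a chain of $\Theta(K)$ links, and passing link $k$ requires a point correlated with a hidden Gaussian vector $\theta_k$. Each shard holds $\theta_k$ plus a large mask, and the masks sum to zero. A useful estimate of $\theta_k$ must therefore give every shard weight at least $1/(2m)$. Its variance is then governed by $\sum_j1/B_j$. This reduces optimization to scheduling.

**Online setup.** At high accuracy, Rule B replaces the normalized variance by its square root every $O(1)$ windows. The matching lower bound hides a shard in a random set whose size drops to about its cube root in each window. Both processes last $\Theta(\log\log w)$ steps. For the $\sqrt m$ bound, every active worker has one valuable shard among about $\sqrt m$, and must commit before that shard is revealed.

A *group* means $R$ consecutive windows with finite endpoints. We write $\psi(u):=\max\{u,\nu u^2\}$. Three auxiliary lemmas are proved in Section G.

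## B Proof of Theorems 5.3 and 6.2

**Theorem 5.3.** By induction and the minimality in (1), iteration $k$ ends exactly at $t_{k+1}$. Apply Lemma G.2 with $R=1$. ∎

**Theorem 6.2.** The hypothesis says $\nu\ge n$. By Lemma G.2, it suffices to show that an iteration ends in every group. Suppose that none ends in some group, and cut that group into *blocks* of 48 windows.

For a block, let $(b_{ij})$ be the sum of its allocations, and put $c_i=\sum_jb_{ij}$. Lemma G.1 gives
$$\nu\sum_j\frac1{b_j}\le\frac1{48},\qquad\text{so}\qquad b_j\ge48n.$$
Worker $i$ finishes at least $sc_i$ computations in the block, so it makes at least $sc_i$ consecutive choices there. We track the nonincreasing potential
$$\Phi=\nu\sum_j\frac1{A_j+\nu}.$$

**(Step 1: the first block.)** Worker $i$ chooses each $j\in S_i$ at least $\lfloor c_i/(2w)\rfloor$ times. At the end of the block, therefore, $A_j+\nu\ge A_j+n\ge b_j/(2w)$. Hence $\Phi\le w/24$.

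**(Step 2: later blocks.)** Let $\Phi$ be the value at the start of a block, and let primes denote values at its end. Worker $i$ makes at least $\lfloor sc_i/2\rfloor\ge\sum_j\lfloor sb_{ij}/2\rfloor$ greedy choices. Attribute $\lfloor sb_{ij}/2\rfloor$ of them to shard $j$. In total, shard $j$ is attributed at least $(sb_j-n)/2\ge sb_j/4$ choices.

A choice attributed to $j$ increments a counter whose value $A$ is at most $A'_j$. Since $\nu\ge1$, it lowers $\Phi$ by
$$\frac{\nu}{(A+\nu)(A+\nu+1)}\ge\frac{\nu}{2(A'_j+\nu)^2}.$$
Summing and applying the Cauchy–Schwarz inequality,
$$\Phi\ \ge\ \frac{s\nu}8\sum_j\frac{b_j}{(A'_j+\nu)^2}\ \ge\ \frac s8\cdot\frac{\Phi'^2}{\nu\sum_j1/b_j}\ \ge\ 6s\,\Phi'^2.$$

**(Step 3: termination.)** The quantity $\chi=6s\Phi$ is at most $sw$ after the first block, and every later block gives $\chi'\le\sqrt\chi$. After $\lceil\log_2(1+\log w/\log2s)\rceil$ later blocks we have $\chi\le2s$, that is, $\Phi\le1/3$. Then $A_j+\nu\ge3\nu$ for all $j$. At most $n\le\nu$ computations are unfinished, so
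$$B_j\ge A_j-\nu\ge(A_j+\nu)/3\ge1,\qquad \nu\sum_j1/B_j\le3\Phi\le1.$$
Thus $B$ is a batch and the iteration has ended, a contradiction. ∎

## C Proof of Theorems 7.2 and 7.3

Both quotas satisfy $\nu\sum_{u=1}^m1/q(u)\le1$, because $\sum_{u\le m}u^{-3/4}\le4m^{1/4}$ and $\sum_{u\le m}1/u\le\Lambda$. The shard removed when $|U|=u$ has $B_j\ge q(u)$. Hence $B$ is a batch once $U=\emptyset$.

Neither rule uses the shard of an unfinished computation. In the analysis we may therefore draw that shard at delivery, from the set that was specified at its start.

Fix a group and condition on all deliveries before it. Follow the iteration in progress at its start, and imagine that the rule continues until $U=\emptyset$. By Lemma G.2, it suffices to show that $U=\emptyset$ at the end of the group with probability at least $1/2$.

Call a delivery *useful* if its shard is open just before it is processed. For each delivery, let $p$ be the probability that it is useful, conditional on all earlier deliveries.

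**Theorem 7.2.** For a given epoch write $u=|W|$. Since $u-\sqrt u\le(\sqrt u-\frac12)^2$, each epoch lowers $\sqrt{|U|}$ by at least $1/2$. So there are at most $2\sqrt m$ epochs. Give each useful delivery the reward $e(u)=8\sqrt u/\psi(u)$.

**(Step 1: the total reward.)** Let $y=m2^{-l}$ for an integer $l\ge0$, and consider the epochs with $y/2<u\le y$. Their useful deliveries involve at most $y$ shards, and each of these shards receives at most
$$q(y)\le1+4\nu y\,2^{l/4}\le5\cdot2^{l/4}\,\psi(y)/y$$
of them. Each reward is at most $32\sqrt y/\psi(y)$. The total reward is therefore at most
$$\sum_{l\ge0}160\sqrt m\,2^{-l/4}\le1010\sqrt m.$$

**(Step 2: quiet windows.)** Call a window *quiet* if no epoch ends in it and the open set $U'$ at its end is nonempty. In a quiet window, $|W\setminus U'|$ is an integer smaller than $\sqrt u$, so $|U'|\ge u/2$.

Every worker with $S_i\cap U'\ne\emptyset$ is busy throughout such a window and delivers at least $\sum_jb_{ij}$ gradients. By Lemma G.1, these workers deliver at least
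$$\sum_{j\in U'}b_j\ge\psi(|U'|)\ge\psi(u)/4$$
gradients in total. Each of these deliveries has
$$p=\frac{|S_i\cap U|}{|S_i\cap W|}\ge\frac1{1+\sqrt u}\ge\frac1{2\sqrt u}.$$
So every quiet window contributes at least 1 to the sum of $p\,e(u)$ over all deliveries.

The expectation of this sum equals the expected total reward. Hence the expected number of quiet windows is at most $1010\sqrt m$. If $U\ne\emptyset$ at the end of the group, at least $R-2\sqrt m\ge2020\sqrt m$ windows are quiet. By Markov's inequality, this has probability at most $1/2$. ∎

**Theorem 7.3.** Let $U$ and $U'$ be the open sets at the start and at the end of a window. A worker with $S_i\cap U'\ne\emptyset$ delivers at least $s\sum_jb_{ij}$ gradients in the window.

For each of these deliveries, $p$ is the number of the worker's open shards just before the delivery, divided by that number at the start of the computation. These numbers are nonincreasing in time and lie in $[1,m]$. So the product of $p$ over $s$ consecutive deliveries of the worker is at least $1/m$. By the AM–GM inequality, their sum is at least $sm^{-1/s}\ge s/2$. Lemma G.1 now gives
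$$\sum p\ \ge\ \frac s2\sum_{j\in U'}b_j\ \ge\ \frac s2\,\psi(|U'|).$$

The window contains at most $|U|\,q(|U|)\le2\Lambda\psi(|U|)$ useful deliveries. Taking expectations,
$$\mathbb E\psi(|U'|)\le\frac{4\Lambda}s\,\mathbb E\psi(|U|)\le s^{-1/2}\,\mathbb E\psi(|U|).$$
After $R$ windows, some shard is still open with probability at most $s^{-R/2}\psi(m)/\psi(1)\le m^2s^{-R/2}\le1/2$. ∎

## D Proof of Theorem 5.1 and Corollary 5.2

**(Step 1: the chain.)** Fix a nondecreasing $C^2$ function $\Gamma$ that equals 0 on $(-\infty,1/4]$, equals 1 on $[1/2,\infty)$, and has $\Gamma'\le5$. For $y\in\mathbb R^D$, put $r=\sqrt{1+\|y\|^2}$ and $\rho(y)=y/r$.

The Jacobian of $\rho$ is symmetric, with eigenvalue $r^{-3}$ along $y$ and $r^{-1}$ on the orthogonal complement. The Hessian of $\langle\theta,\rho(y)\rangle$ is
$$-r^{-3}\big(\theta y^\top+y\theta^\top+\langle\theta,y\rangle I\big)+3r^{-5}\langle\theta,y\rangle yy^\top.$$
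So the value, gradient and Hessian of this function have norms at most $\|\theta\|$, $\|\theta\|$ and $6\|\theta\|$, respectively.

Take $\theta=(\theta_1,\dots,\theta_T)\in(\mathbb R^D)^T$. For $x\in(\mathbb R^D)^T$, let $z_0(x)=1$ and $z_k(x)=\langle\theta_k,\rho(x_k)\rangle$. Define
$$H(x;\vartheta)=\frac{\|x\|^2}{10}-\sum_{k=1}^T\Gamma(z_{k-1}(x))\big(2+\langle\vartheta_k,\rho(x_k)\rangle\big),\qquad F(x)=H(x;\theta).\tag{3}$$
Call $\theta$ *regular* if $0.9\le\|\theta_k\|\le2$ for all $k$. For regular $\theta$, the function $F$ has three properties.

1. $F(0)-\inf F\le4T$, because every summand lies in $[0,4]$.
2. $F$ is $\ell$-smooth for a universal $\ell$. Indeed, each summand has a universally bounded Hessian, and summands whose indices have the same parity involve disjoint blocks.
3. If $z_T(x)<1/2$, then $\|\nabla F(x)\|\ge1/15$.

To prove property 3, take the first $k$ with $z_k(x)<1/2$. Then $\Gamma(z_{k-1})=1$, and the $k$-th block of the gradient is
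$$g=x_k/5-a\,\nabla\rho(x_k)\,\theta_k.$$
Here $a=1+\Gamma'(z_k)(2+z_{k+1})\ge1$ if $k<T$, and $a=1$ if $k=T$.

If $\|x_k\|\le1$, then $\|g\|\ge0.9\cdot2^{-3/2}-1/5>1/15$. Otherwise, write $\theta_k=\alpha e+\theta^\perp$ with $e=x_k/\|x_k\|$ and $\theta^\perp\perp e$, so that
$$g=\big(\|x_k\|/5-a\alpha r^{-3}\big)e-ar^{-1}\theta^\perp.$$
If $\alpha\le0$, then $\|g\|\ge1/5$. If $\alpha>0$, then $\alpha=z_k/\|\rho(x_k)\|<1/\sqrt2$, so $\|\theta^\perp\|\ge1/2$ and $a/r\le2\|g\|$. The component along $e$ then gives $\|g\|\ge1/5-2\|g\|$, as required.

**(Step 2: shards and oracles.)** Let $\theta_k$, $Z_{kj}$ and $\xi_{kjb}$ be independent $\mathcal N(0,I/D)$ vectors, for $k\in[T]$, $j\in[m]$ and $b\in\mathbb N$. The variables with first index $k$ form *layer* $k$. Put
$$\theta^j_k=\theta_k+20m\Big(Z_{kj}-\frac1m\sum_{j'}Z_{kj'}\Big),\qquad \lambda=\frac{30\ell\sqrt\varepsilon}L,\qquad T=\Big\lfloor\frac K{3600\ell}\Big\rfloor,$$
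$$f_j(x)=\frac{L\lambda^2}\ell H(x/\lambda;\theta^j).$$
The function $H$ is affine in $\vartheta$, so $f(x)=\frac{L\lambda^2}\ell F(x/\lambda)$. For regular $\theta$, Assumption 1.1 holds by properties 1 and 2. Since $L\lambda/\ell=30\sqrt\varepsilon$, property 3 gives
$$z_T(x/\lambda)<1/2\ \Longrightarrow\ \|\nabla f(x)\|^2\ge4\varepsilon.\tag{4}$$
From now on, we measure points in units of $\lambda$.

The *frontier* of a point $x$ is the largest $\kappa\in[T]$ with $z_{\kappa-1}(x)>1/4$. The oracle of shard $j$ returns $30\sqrt\varepsilon\,\nabla_xH(x;\vartheta)$. Here $\vartheta$ equals $\theta^j$, except that
$$\vartheta_\kappa=\theta^j_\kappa+\varsigma\xi,\qquad \xi\sim\mathcal N(0,I/D),\qquad \varsigma=\frac{\sigma}{330\sqrt\varepsilon}.$$
This oracle is unbiased. For regular $\theta$, its error has norm at most $30\sqrt\varepsilon\,\varsigma\,(5\cdot2+1)\|\xi\|=\sigma\|\xi\|$, so Assumption 1.2 holds.

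We realize the fresh samples as follows. The $b$-th delivery with shard $j$ and frontier $k$ uses $\xi_{kjb}$. Write $Y_{kjb}=\theta_k^j+\varsigma\xi_{kjb}$.

**(Step 3: what a partial batch reveals.)** Let $M=6600^2$. Call $B$ a *weak batch* if all $B_j\ge1$ and $\nu\sum_j1/B_j\le M$. For a fixed $B\in\mathbb N_0^m$, let
$$\mathcal Y_k(B)=(Y_{kjb})_{j\in[m],\,b\le B_j},\qquad \hat\theta_k(B)=\mathbb E[\theta_k\mid\mathcal Y_k(B)].$$
We claim that if $B$ is not a weak batch, then the coordinates of $\hat\theta_k(B)$ are i.i.d. centered Gaussians with variance at most $1/(101D)$.

The coordinates are independent copies of one Gaussian problem. Consider one of them, rescaled by $\sqrt D$, and drop the index $k$. Then $\hat\theta=\sum\beta_{jb}Y_{jb}$ for some coefficients $\beta_{jb}$, and
$$\beta:=\sum\beta_{jb}=\mathbb E[\hat\theta\theta]=\mathbb E\hat\theta^2.$$
If $\beta=0$, we are done. Otherwise, put $\alpha_j=\sum_b\beta_{jb}/\beta$, so that $\sum_j\alpha_j=1$. Independence and the Cauchy–Schwarz inequality give
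$$\frac1\beta=\mathbb E\Big(\frac{\hat\theta}\beta\Big)^2\ge1+400m^2\sum_j\Big(\alpha_j-\frac1m\Big)^2+\varsigma^2\sum_{j:B_j>0}\frac{\alpha_j^2}{B_j}.$$
If some $\alpha_j<1/(2m)$, the middle term is at least 100. Otherwise all $B_j\ge1$, so $\nu\sum_j1/B_j>M$. Since $\varsigma^2=m^2\nu/330^2$, the last term is then at least $M/(4\cdot330^2)=100$. This proves the claim.

**(Step 4: an ideal run.)** Divide a run into *phases*. Phase 1 starts at time 0. Phase $k$ ends, and phase $k+1$ starts, as soon as the computations started in phase $k$ and already delivered form a weak batch. Actions taken at that instant belong to phase $k+1$.

In the *ideal run*, a computation started in phase $k$ is answered with the sum in (3) truncated to its first $k$ terms, and with the frontier taken in $[k]$. The ideal run halts when phase $T$ ends. Its answers have two properties.

- An answer for phase $k$ depends only on the layers below $k$ and, if its frontier is $k$, on one vector $Y_{kjb}$. If the frontier is smaller, the $k$-th term and its gradient vanish.
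- Call a point *safe* for phase $k$ if $z_l\le1/4$ for all $l\ge k$. At a safe point, the true and the truncated oracles have the same frontier and the same answer.

There are at most $N$ delivery times in $[0,t]$. Immediately before each of them, *inspect* the point that each busy worker is processing. Also inspect $\hat x(t)$ if the run has not halted. There are at most $nN+1$ possible inspections: one for each worker and each ordinal number of a delivery time, and one for the report.

The *state* of an inspection is the pair $(k,B)$, where $k$ is the current phase and $B$ counts the computations started in phase $k$ and delivered so far. The vector $B$ is not a weak batch, and $\sum_jB_j\le N$.

Fix an inspection and a pair $(k,B)$. Let $E$ be the event that the inspection takes place with this state. Then $E$, and the inspected point $x$ on $E$, are determined by the seed, the layers below $k$, and $\mathcal Y_k(B)$. To see this, simulate the ideal run from these data. If any other variable is needed before the inspection, then either phase $k$ has ended or some count has exceeded $B_j$, and in both cases $E$ fails.

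The vectors $\theta_k-\hat\theta_k(B)$ and $\theta_l$ for $l>k$ are independent of these data. They are centered and have covariance at most $I/D$. By Chebyshev's inequality, conditionally on $E$, each of the numbers
$$\langle\theta_k-\hat\theta_k(B),\rho(x_k)\rangle,\qquad \langle\theta_l,\rho(x_l)\rangle\quad(l>k)$$
exceeds $1/8$ with probability at most $64/D$. The states of one inspection are mutually exclusive. Hence, with probability at least $1-64T(nN+1)/D$, none of these numbers exceeds $1/8$ at any inspection.

Next consider the event that $\theta$ is regular and $\|\hat\theta_k(B)\|\le1/8$ for each of the finitely many possible states. By Step 3 and the law of large numbers, its probability tends to 1 as $D\to\infty$.

We can therefore choose $D$, independently of the method, the placement and the powers, so that the following event $G$ has probability at least $15/16$: the vector $\theta$ is regular, and every inspected point is safe for the phase in which it is inspected.

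**(Step 5: conclusion.)** Every delivered computation is inspected just before the first delivery time after its start, and the phase does not change in between. So on $G$, induction over the delivery times shows that the true and the ideal runs coincide until time $t$ or the halt.

If phase $T$ has not ended by time $t$, then $\hat x(t)$ is safe, and (4) gives $\|\nabla f(\hat x(t))\|^2\ge4\varepsilon$. Otherwise, Lemma G.1 shows that any $M$ consecutive phases together yield a batch. In that case
$$\operatorname{depth}(t)\ge\lfloor T/M\rfloor=\lfloor cK\rfloor,\qquad c:=\frac1{3600\,\ell M}.$$
Finally, condition the distribution on the regularity of $\theta$. The probability that $G$ fails becomes at most $1/15$. This proves Theorem 5.1. ∎

**Corollary 5.2.** Each interval in Definition 4.3 admits a batch, so $a_l\ge t_l$ by induction. Thus $t<t_{\lfloor cK\rfloor}$ forces $\operatorname{depth}(t)<\lfloor cK\rfloor$. By Theorem 5.1, the average of $\mathbb E\|\nabla f(\hat x(t))\|^2$ over the instances is at least $\frac78\cdot4\varepsilon>\varepsilon$. ∎

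## E Proof of Theorem 6.1

In this section and the next, giving a worker *work* $y$ during a half-second means setting its power to $2y$ there. All unspecified powers are zero.

**(Step 1: random powers.)** Let $q(u)=\max\{1,\lceil2\nu u\rceil\}$ and $\mu=\max\{1,\nu\}$. For $r=0,\dots,R$, put
$$m_r=(6s)^{3^{R-r}-1}\ \text{ in case (a)},\qquad m_r=(2sR)^{R-r}\ \text{ in case (b)}.$$
Then $m_0\le w$ and $m_R=1$.

Divide time into *periods* of $R$ seconds. Independently for each period, draw nested sets $[m_0]=U_0\supset U_1\supset\dots\supset U_R=\{j^*\}$, where $U_r$ is a uniform $m_r$-element subset of $U_{r-1}$. In second $r$ of the period:

- during the first half, the backup worker gets work $m_r\,q(m_r)$;
- during the second half, every worker $j\in[m]\setminus U_r$ gets work $q(m)$.

The backup worker could compute $q(m_r)$ gradients on each shard of $U_r$. Since $\nu m_r/q(m_r)+\nu m/q(m)\le1$, every second admits a batch. Hence $t_k\le k$.

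**(Step 2: the hidden shard.)** Run an online method with the powers $\{sv_i\}$ on any fixed instance. Let $X$ be the number of deliveries on shard $j^*$ during a period. Worker $j^*$ has no power in this period, so they all come from the backup worker.

In second $r$, the backup worker delivers at most $s\,m_rq(m_r)$ gradients, all by the midpoint. Up to that moment, the powers of this period depend only on $U_0,\dots,U_{r-1}$. Conditionally on the run up to the midpoint, $j^*$ is therefore uniform on $U_{r-1}$, and
$$\mathbb EX\le\sum_{r=1}^R\frac{s\,m_r\,q(m_r)}{m_{r-1}}.$$
In case (a), we use $q(u)\le3\mu u$ and $m_r^2/m_{r-1}=(6s)^{-3^{R-r}-1}$ to get $\mathbb EX\le\mu$. In case (b), $\nu m\le1$, so $q(m_r)\le2$ and $\mathbb EX\le R\cdot2s/(2sR)=1\le\mu$.

**(Step 3: the depth.)** Let $P=\lfloor cK/4\rfloor$, and consider the intervals of Definition 4.3 at $t=PR$. At most $P$ of them contain a period boundary in their interior. Every batch has $B_{j^*}\ge\mu$, so at most $X/\mu$ of them lie within a given period. Thus
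$$\mathbb E\operatorname{depth}(t)\le2P\le\lfloor cK\rfloor/2.$$
Apply Lemma G.3 to the powers $\{sv_i\}$. ∎

## F Proof of Theorem 7.1

**(Step 1: placement and powers.)** Let $h=\lfloor\sqrt m\rfloor$ and $q=\max\{1,\lceil\nu m\rceil\}$. Every $(h+1)$-element subset of $[m]$ is stored by $q$ *wide* workers. Every singleton is stored by $q$ *narrow* workers.

For each second $r=1,2,\dots$, draw an independent uniform $h$-element set $C_r\subset[m]$. A wide worker is *awake* in second $r$ if it stores all of $C_r$. In second $r$:

- during the first half, every wide worker gets work $3^{-r}$;
- during the second half, the awake workers get work $1-3^{-r}$, and the narrow workers of the shards in $C_r$ get work 1.

Each shard $j\notin C_r$ is the only shard outside $C_r$ for exactly $q$ awake workers, and each of them has total work 1 in second $r$. So every second admits the batch $(q,\dots,q)$, and $t_k\le k$.

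**(Step 2: workers commit early.)** Suppose a wide worker starts a computation at time $a$ and delivers it at time $b$. We claim that $[a,b)$ contains the midpoint of a second in which the worker is awake.

Suppose not, and let $r$ be the last such second whose midpoint precedes $a$. The computation receives work at most $1-3^{-r}+\sum_{r'>r}3^{-r'}<1$. If there is no such $r$, it receives work at most $1/2$. In neither case can it be delivered.

Run an online method on any fixed instance. Let $X_r$ count the workers that are awake in second $r$ and, at its midpoint, are computing on their shard outside $C_r$. The shards in progress at the midpoint are independent of $C_r$. For each wide worker, at most one value of $C_r$ makes it count. Therefore
$$\mathbb EX_r\le q\binom m{h+1}\Big/\binom mh=q\,\frac{m-h}{h+1}\le q\sqrt m.$$

**(Step 3: the depth.)** Let $t$ be an integer, and consider the intervals of Definition 4.3. At most $4t/\sqrt m$ of them have length at least $\sqrt m/4$.

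A shorter interval meets at most $\sqrt m/4+2\le\sqrt m/2$ seconds. The sets $C_r$ of these seconds cover at most $m/2$ shards. By Lemma G.1, the batch of this interval contains at least $\psi(m/2)\ge mq/8$ computations on the remaining shards.

None of these computations comes from a narrow worker. By Step 2, each is counted by some $X_r$ with $r\le t$, and distinct computations correspond to distinct pairs of a worker and a second. Hence
$$\mathbb E\operatorname{depth}(t)\le\frac{4t}{\sqrt m}+\frac8{mq}\sum_{r\le t}\mathbb EX_r\le\frac{12t}{\sqrt m}.$$
For the $t$ in the theorem, this is at most $\lfloor cK\rfloor/2$. Apply Lemma G.3. ∎

## G Auxiliary Lemmas

**Lemma G.1.** A batch $B$ satisfies $\sum_{j\in U}B_j\ge\psi(|U|)$ for every $U\subseteq[m]$. If $B^1,\dots,B^M$ have positive entries and $\nu\sum_j1/B^r_j\le C$ for each $r$, then their sum $B$ satisfies $\nu\sum_j1/B_j\le C/M$.

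*Proof.* For nonempty $U$, the Cauchy–Schwarz inequality gives $\sum_{j\in U}B_j\ge|U|^2/\sum_{j\in U}B_j^{-1}\ge\nu|U|^2$. Also, all $B_j\ge1$. The second claim follows from $1/\sum_rB^r_j\le M^{-2}\sum_r1/B_j^r$. ∎

**Lemma G.2.** Run Method 1 with a rule that ignores gradient values. Suppose that an iteration ends in each group of $R$ windows with probability at least $1/2$, conditionally on the times and shards of all earlier deliveries. Then the method solves the problem by time $t_{R\lceil18K\rceil}$.

*Proof.* Condition on the whole schedule, which is independent of the gradient noise. Each step then uses an unbiased estimate with variance at most $\varepsilon$. By smoothness,
$$\mathbb Ef(x^{k+1})\le\mathbb Ef(x^k)-\frac3{8L}\mathbb E\|\nabla f(x^k)\|^2+\frac\varepsilon{8L}.$$
After $J\ge1$ iterations, the report has expected squared gradient norm at most $\frac{8L\Delta}{3J}+\frac\varepsilon3$. For $J=0$, we have $\|\nabla f(0)\|^2\le2L\Delta$. Both bounds are at most $\frac{6L\Delta}{J+1}+\frac\varepsilon3$.

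At any time after $g=\lceil18K\rceil$ consecutive groups, $J$ stochastically dominates a $\mathrm{Binomial}(g,1/2)$ variable. Hence $\mathbb E\frac1{J+1}\le\frac2{g+1}$, and the expected squared gradient norm is at most $\frac{12L\Delta}{18K}+\frac\varepsilon3=\varepsilon$. ∎

**Lemma G.3.** Fix an online method, a time $t$, and a distribution over powers under which $\sum_iV_i(t)$ is bounded. Suppose that $\mathbb E\operatorname{depth}(t)\le\lfloor cK\rfloor/2$ on every instance. Then some realization of the powers and some instance give $\mathbb E\|\nabla f(\hat x(t))\|^2>\varepsilon$.

*Proof.* Draw the instance from Theorem 5.1, independently of the powers. The bound of that theorem holds for every realization of the powers, and so it holds on average. By Markov's inequality, $\operatorname{depth}(t)\ge\lfloor cK\rfloor$ with probability at most $1/2$. Hence $\|\nabla f(\hat x(t))\|^2\ge4\varepsilon$ with probability at least $3/8$. Its overall expectation is at least $3\varepsilon/2$, and some pair of powers and instance attains at least this average. ∎
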